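\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Moment-Free Confidence Horizons for Symmetric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

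\begin{abstract}
The confidence horizons of Mathis and Waudby-Smith are calibrated with a Wiener process. Their guarantee requires more than two moments and a start time that tends to infinity. We ask how much coverage can be lost when both requirements are dropped and the data are only assumed to be i.i.d.\ and symmetric. We prove that the self-normalized sum crosses any deterministic two-sided boundary with probability at most an absolute constant times the Gaussian crossing probability $\alpha$, and that the best such factor tends to one as $\alpha\to0$. The bound is uniform over laws, start times, horizons and peeking times. An example shows that the factor exceeds one by at least a constant multiple of $1/\log(1/\alpha)$. For the square root boundary we give an explicit finite-sample bound. On multiplicative horizons bounded away from one, it matches the Wiener miscoverage to first order as the critical value grows. The results extend to exchangeable data with symmetric signs, and fail if either symmetry or exchangeability is removed.
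\end{abstract}

\section{Introduction}
A confidence horizon is a sequence of intervals that covers a parameter simultaneously at all sample sizes in a window $[m,\Delta m]$. Mathis and Waudby-Smith \cite{MWS} construct such intervals for a mean and prove that their coverage tends to the nominal level as $m\to\infty$. Their proof couples the data to a Wiener process. It needs a moment of order greater than two and a stable variance, and it gives no guarantee at any particular $m$.

For a single sample size, there is a classical way around these restrictions. If the data are symmetric, the tail of the self-normalized sum is at most a constant times the Gaussian tail, whatever the sample size and however heavy the tails \cite{Efron,Pin94,BD}. One conditions on the magnitudes of the observations and bounds a weighted sum of random signs.

That argument alone cannot handle a horizon. Given the magnitudes, the partial sums run on the clock $Q_t=\sum_{i\le t}(X_i-\mu)^2$, while the analyst fixes the window in terms of $t$. Under heavy tails, $Q_{\Delta m}/Q_m$ can be far larger than $\Delta$, and for badly ordered magnitudes the miscoverage is close to one (Proposition~\ref{prop:fail}). We show that averaging over the order of the observations repairs the argument, for every boundary at once.

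\begin{tcolorbox}
\begin{theorem}[Moment-free horizons; \emph{informal}]
Let $X_1,X_2,\dots$ be i.i.d.\ and symmetric about $\mu$, with sample mean $\hat\mu_t$ and sample variance $\hat\sigma_t^2$. Let $(b_t)$ be any deterministic critical values whose simultaneous error probability is $\alpha$ for Gaussian data with known variance. Then
\[
\P\Big(\forall t\text{ with }t>b_t^2:\ \mu\in\hat\mu_t\pm\frac{\hat\sigma_tb_t}{\sqrt{t-b_t^2}}\Big)\ge1-\alpha\,\Gamma(\alpha).
\]
The worst-case factor $\Gamma$ is bounded, depends on neither the law nor the boundary, and satisfies
\[
1+\frac{3/2-o(1)}{\log(1/\alpha)}\le\Gamma(\alpha)\le1+o(1)\qquad(\alpha\to0).
\]
\end{theorem}
\end{tcolorbox}

The upper bound on $\Gamma$ is not numerical, so we complement it with explicit inequalities. For example, the critical value $3.03$ gives coverage at least $95\%$ on $[m,10m]$ for every $m$ and every symmetric law. The asymptotic critical value is about $2.84$.

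\paragraph{Outline.}
Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:main} treats the square root boundary (Theorem~\ref{thm:root}), then arbitrary boundaries (Theorem~\ref{thm:general}), and then the need for the assumptions. Section~\ref{sec:ab} applies the results to randomized experiments. The main proofs are in Appendix~\ref{app}.

\paragraph{Notation.}
We write $W$ for a standard Wiener process, $\phi$ for the standard normal density, and $p(x)=\P(|W(1)|\ge x)$. Sample sizes $t$ are integers, and $\hat\sigma_t^2=t^{-1}\sum_{i\le t}(X_i-\hat\mu_t)^2$. The letters $C$ and $\delta$ denote positive absolute constants that may change between occurrences.

\paragraph{Brief Literature Review.}
The closest results concern one sample size. After work of Efron \cite{Efron} and Eaton \cite{Eaton}, Pinelis \cite{Pin94} bounded the tail of a normalized Rademacher sum by a constant times the Gaussian tail. Bentkus and Dzindzalieva \cite{BD} found the best constant, $3.178\ldots$, and Pinelis \cite{Pin12} showed that it can be replaced by $1+O(1/x)$ at level $x$. Theorem~\ref{thm:general} extends the qualitative content of these results from one look to arbitrary boundaries. It does not improve their constants.

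Time-uniform inequalities for conditionally symmetric data are given in \cite{dlP,dlPKL,Howard}. They need no exchangeability, but their boundaries are functions of $Q_t$, so they do not apply directly to designs specified by sample size. The maximal inequalities in \cite{Fan,LSSX} divide all partial sums by one terminal normalizer. For the running normalizer, there are almost sure results of Griffin and Kuelbs \cite{GK} and a Darling--Erd\H os theorem under a tail condition \cite{CSW}; these are limit theorems for a fixed law. Ramdas and Martinez-Taboada \cite{RMT} obtain nonasymptotic intervals and confidence sequences with asymptotically optimal widths. They assume a known moment bound in place of symmetry.

Our proofs use several classical ideas: Efron's conditioning on magnitudes, Cram\'er's exponential tilting, the double-sum method of Pickands \cite{Pickands}, and the fact that the Ornstein--Uhlenbeck semigroup acts on even monomials as a pure death process.

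\section{Preliminaries}\label{sec:prelim}
\subsection{Wiener Calibration}
A \emph{boundary} is a deterministic sequence $b=(b_t)_{t\ge1}$ in $(0,\infty]$. The value $b_t=\infty$ means that no look is taken at time $t$. Put $Z_t^W=W(t)/\sqrt t$ and define the \emph{Gaussian level}
\[
\alpha(b)=\P(\exists t\in\N:|Z_t^W|\ge b_t).
\]
As in \cite{MWS}, let $\Psi(c;\Delta,q)=\P(\sup_{1\le s\le\Delta}|W(s)|s^{q-1}\le c)$. The confidence horizon of that paper is $\hat\mu_t\pm\hat\sigma_tb_t/\sqrt t$, where
\begin{equation}\label{eq:ch}
b_t=\Psi^{-1}(1-\alpha;\Delta,q)\,(t/m)^{1/2-q}\quad\text{for }t\in[m,\Delta m],
\end{equation}
and $b_t=\infty$ otherwise. By Brownian scaling, $\alpha(b)\le\alpha$. The case $q=1/2$ is called the rootCH.

\subsection{Symmetry and Self-Normalization}
\begin{condition}[Sign-exchangeability]\label{cond}
For every $n$, the law of $(X_1-\mu,\dots,X_n-\mu)$ is invariant under permutations of the coordinates and under changing the sign of any coordinate.
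\end{condition}
This holds for all i.i.d.\ data that are symmetric about $\mu$. We also allow finite sequences, in which case no look is taken after the last observation. Define
\[
S_t=\sum_{i\le t}(X_i-\mu),\qquad Q_t=\sum_{i\le t}(X_i-\mu)^2,\qquad Z_t=S_t/\sqrt{Q_t},
\]
with $Z_t=0$ when $Q_t=0$. Let
\begin{equation}\label{eq:interval}
\bar C_t=\hat\mu_t\pm\frac{\hat\sigma_tb_t}{\sqrt{t-b_t^2}}\quad\text{if }t>b_t^2,\qquad\bar C_t=\R\quad\text{otherwise},
\end{equation}
where the interval is closed. Since $Q_t=t\hat\sigma_t^2+t(\hat\mu_t-\mu)^2$, we have $\mu\notin\bar C_t$ exactly when $|Z_t|>b_t$.

\begin{remark}
The only difference from \cite{MWS} is that $t-b_t^2$ replaces $t$. For fixed $\alpha,\Delta,q$, this changes the widths by a factor $1+O(1/m)$. Some such change is needed in finite samples: for fair signs, $\hat\sigma_m=0$ with probability $2^{1-m}$, however small $\alpha$ is.
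\end{remark}

\section{Moment-Free Confidence Horizons}\label{sec:main}
\subsection{The Square Root Boundary}
We begin with a constant boundary, for which the bounds are explicit. Let $\Pi(c,\Delta)$ be the infimum of
\[
\P(\forall t\in[m,\Delta m]:|Z_t|<c)
\]
over all $m\ge1$ and all data satisfying Condition~\ref{cond}. Let $e_j(z)=z^{2j}/(2j-1)!!$ and $e_0=1$, so that $\E e_j(W(1))=1$. For integers $1\le j_0<j_1$, put
\begin{equation}\label{eq:h}
h(z)=\sum_{j=j_0+1}^{j_1}\frac{e_j(z)}j,\qquad
\beta=\sum_{j=j_0+1}^{j_1}\frac1j,\qquad
h_*(z)=\sum_{j=1}^\infty\frac{e_j(z)}j.
\end{equation}

\begin{theorem}[Worst-Case Coverage of the Square Root Boundary]\label{thm:root}
Let $c>0$, $\Delta\ge1$ and $H=h(c)$. If $H\ge\beta+1$, then
\begin{equation}\label{eq:sandwich}
\Big(1-\frac\beta H\Big)\Delta^{-1/(H-\beta)}\ \le\ \Pi(c,\Delta)\ \le\ \Psi(c;\Delta,1/2)\ \le\ \Delta^{-1/h_*(c)}.
\end{equation}
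\end{theorem}

For large $c$, one can choose $j_0$ and $j_1$ so that $\beta$ is small and $H$ is close to $h_*(c)$. The two ends of \eqref{eq:sandwich} then give the same miscoverage to first order.

\begin{corollary}\label{cor:root}
For every $\Delta_0>1$,
\[
\lim_{c\to\infty}\ \sup_{\Delta\ge\Delta_0}\ \frac{1-\Pi(c,\Delta)}{1-\Psi(c;\Delta,1/2)}=1.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:root}. The critical value $\Psi^{-1}(1-\alpha;\Delta,1/2)$ diverges when $\alpha\to0$, and also when $\Delta\to\infty$ with $\alpha$ fixed. In both regimes, provided $\Delta\ge\Delta_0$, the rootCH in the form \eqref{eq:interval} has worst-case miscoverage $\alpha(1+o(1))$ under Condition~\ref{cond}. The second regime lies outside the uniformity result of \cite{MWS}, which requires bounded $\Delta$ when $q=1/2$. Table~\ref{tab} gives critical values at the $95\%$ level.

\begin{table}[ht]
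\centering
\begin{tabular}{lcccc}
\toprule
Horizon $\Delta$ & 2 & 10 & 100 & 1000\\
\midrule
Critical value $c$, valid for every $m$ & 2.83 & 3.03 & 3.19 & 3.29\\
$j_1$ (with $j_0=1$) & 6 & 8 & 9 & 10\\
$H$ (rounded) & 43.1 & 80.5 & 129.9 & 177.6\\
\midrule
Wiener critical value (approximate) & 2.53 & 2.84 & 3.07 & 3.20\\
\bottomrule
\end{tabular}
\caption{Values of $c$ for which the left side of \eqref{eq:sandwich} exceeds $0.95$. The last row is for comparison only. It uses the approximation $1-\Psi\approx\phi(c)\{(c-1/c)\log\Delta+4/c\}$ from \cite{MS}.}
\label{tab}
\end{table}

\subsection{Arbitrary Boundaries}
We now allow any boundary shape and any set of peeking times.

\begin{definition}[Worst-Case Inflation]
For $\alpha\in(0,1]$, let
\[
\Gamma(\alpha)=\sup\frac{\P(\exists t:|Z_t|\ge b_t)}{\alpha(b)},
\]
where the supremum is over all data satisfying Condition~\ref{cond} and all boundaries with $0<\alpha(b)\le\alpha$.
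\end{definition}

\begin{theorem}[Gaussian Comparison for Every Boundary]\label{thm:general}
The worst-case inflation has the following properties.
\begin{enumerate}
\item[(i)] $\Gamma(1)<\infty$ and $\lim_{\alpha\to0}\Gamma(\alpha)=1$.
\item[(ii)] $\Gamma(1)>3.17$ and $\liminf_{\alpha\to0}\,(\Gamma(\alpha)-1)\log(1/\alpha)\ge3/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:local} and~\ref{app:global}. Part (i) rests on a dichotomy for $\kappa=\sum_{i\le t}(X_i-\mu)^4/Q_t^2$ near a look with critical value $c$. If $c^4\kappa$ is large, a crossing is much less likely than it is for Gaussian data. If $c^4\kappa$ is bounded, exchangeability forces $Q_t$ to grow almost linearly during an excursion above $c$. The excursion then has the Gaussian shape, and occurs with at most the Gaussian frequency.

\begin{corollary}\label{cor:ch}
Under Condition~\ref{cond}, for all $m\ge1$, $\Delta\ge1$, $q\in\R$ and $\alpha\in(0,1)$, the intervals \eqref{eq:interval} with the boundary \eqref{eq:ch} satisfy
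\[
\P(\forall t\in[m,\Delta m]:\mu\in\bar C_t)\ge1-\alpha\,\Gamma(\alpha).
\]
\end{corollary}
\begin{proof}
We have $\alpha(b)\le\alpha$, and miscoverage implies $|Z_t|\ge b_t$ for some $t$.
\end{proof}

The same proof covers the group sequential boundaries of Wang and Tsiatis \cite{WT} with any number and spacing of looks. It also covers infinite-horizon boundaries such as $b_t=\sqrt{c^2+\log(t/m)}$ for $t\ge m$ \cite{RS}. When a numerical guarantee is needed, the next bound can be used. It is explicit, though not sharp for every boundary shape.

\begin{proposition}[An Explicit Bound for Every Boundary]\label{prop:explicit}
Assume Condition~\ref{cond}, and let $h$ and $\beta$ be as in \eqref{eq:h}, with $j_1=\infty$ allowed. Put $u_t=1/h(b_t)$ and $u_0=u_1$. Then, with the convention $\infty\cdot0=0$,
\[
\P(\exists t:|Z_t|\ge b_t)\le\sum_{t\ge1}\Big\{\frac{u_t}t+\beta\,(u_t-u_{t-1})_+\Big\}.
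\]
\end{proposition}

The proof is in Appendix~\ref{app:root}. For nondecreasing $b$ the second term vanishes. For $j_1=\infty$ we have $1/h(x)\sim x\phi(x)$ as $x\to\infty$, because $h_*'(x)=2\int_0^x\phi(y)\,dy/\phi(x)$. The bound is then a finite-sample form of the Kolmogorov--Erd\H os series $\sum_tb_t\phi(b_t)/t$.

\subsection{The Need for Symmetry and Exchangeability}
\begin{proposition}\label{prop:fail}
Fix $c>0$ and $\Delta>1$.
\begin{enumerate}
\item[(i)] There is a sequence of independent symmetric variables with $\P(\max_{m\le t\le\Delta m}|Z_t|>c)\to1$ as $m\to\infty$.
\item[(ii)] For each $m>c^2$, there are bounded i.i.d.\ variables with mean $\mu$ for which $\P(|Z_m|>c)$ is arbitrarily close to one.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), take an integer $r>c^2$, fair signs $\eps_t$, and $X_t=\eps_tK^{\lceil t/r\rceil}$ with $K>2$. If the $r$ signs in a block of equal magnitudes agree, then at the end of that block
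\[
|Z_t|\ge\frac{r-r/(K-1)}{\sqrt{r+r/(K^2-1)}},
\]
which exceeds $c$ for large $K$. These events are independent and have probability $2^{1-r}$, and the number of blocks in the window diverges. For (ii), take Bernoulli variables with a small mean $\mu$. With probability $(1-\mu)^m$ the first $m$ all vanish, and then $|Z_m|=\sqrt m$.
\end{proof}

\section{Illustration: Balanced Experiments with Heavy-Tailed Outcomes}\label{sec:ab}
Symmetry can come from the design of an experiment. Suppose that i.i.d.\ units receive treatments $T_t\in\{-1,1\}$ by fair coin flips and return outcomes $Y_t$. Under the null hypothesis that the two arms have the same outcome distribution, the variables $X_t=T_tY_t$ are i.i.d.\ and symmetric about zero. The outcomes themselves may be skewed and need not have a mean. By Table~\ref{tab}, the test that rejects as soon as
\[
\Big|\sum_{i\le t}T_iY_i\Big|>3.03\,\Big(\sum_{i\le t}Y_i^2\Big)^{1/2}\qquad\text{for some }t\in[m,10m]
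\]
has level $0.05$ for every $m$ and every outcome distribution.

Condition~\ref{cond} also holds under Fisher's sharp null for a fixed population whose units arrive in uniformly random order. In both settings, $Y_t$ may be replaced by its residual from a prediction rule fixed in advance. Unequal allocation, including Neyman allocation, destroys the symmetry and is not covered.

\section{Discussion}
For i.i.d.\ symmetric data, the moment and large-sample assumptions behind Wiener calibration can be removed at the cost of a bounded factor in the error probability. This factor tends to one at small levels, but cannot do so faster than $1/\log(1/\alpha)$. These results concern coverage. If the tails are very heavy, the intervals need not shrink.

Three questions remain open. First, our proof gives no rate in Theorem~\ref{thm:general}(i), so we do not know whether the order in part (ii) is sharp. Second, we do not know whether $\Gamma(1)$ equals the single-look constant $3.178\ldots$ of \cite{BD}. Third, the examples in part (ii) use one look, and so leave open whether $\Pi(c,\Delta)=\Psi(c;\Delta,1/2)$ holds exactly for fixed $\Delta>1$ and all large $c$.

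\appendix
\section{Proofs of the Main Results}\label{app}
Throughout, Condition~\ref{cond} holds and $\mu=0$. We may write $X_t=\eps_t|X_t|$, where the $\eps_t$ are independent fair signs that are independent of the magnitudes. We use $\P_\cM$ and $\E_\cM$ for conditioning on the whole sequence of magnitudes.

Let $a_t=X_t^2/Q_t$, with $a_t=0$ if $Q_t=0$. Then $Z_0=0$ and
\begin{equation}\label{eq:rec}
Z_t=\sqrt{1-a_t}\,Z_{t-1}+\sqrt{a_t}\,\eps_t.
\end{equation}
Moreover, for $t\le N$,
\begin{equation}\label{eq:share}
\E[a_t\mid a_{t+1},\dots,a_N]\le1/t.
\end{equation}
Indeed, permuting the first $t$ observations preserves the law of the data and leaves $Q_t,a_{t+1},\dots,a_N$ unchanged. The $t$ ratios $X_i^2/Q_t$, $i\le t$, therefore have the same conditional mean, and their sum is at most one.

On the Gaussian side, $Z_t^W=U(\log t)$, where $U(s)=e^{-s/2}W(e^s)$. This is a stationary, reversible Ornstein--Uhlenbeck process with correlation $e^{-|s|/2}$ and generator $\cL f=(f''-zf')/2$.

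\subsection{Proofs of the Explicit Bounds}\label{app:root}
One step of \eqref{eq:rec} advances $\log Q_t$ by $-\log(1-a_t)$, which can have infinite mean. The next two lemmas show that the step increases the mean of $h$ by at most $a_t$, which \eqref{eq:share} controls.

\begin{lemma}\label{lem:step}
Let $1\le j_0<j_1\le\infty$, let $a\in[0,1]$, and let $\eps$ be a fair sign. There are $f_0,\dots,f_{j_0}\ge0$ with $\sum_if_i\le a$ such that, for all $z$,
\[
\E\,h(\sqrt{1-a}\,z+\sqrt a\,\eps)\le h(z)+\sum_{i=0}^{j_0}f_ie_i(z).
\]
\end{lemma}
\begin{proof}
The binomial theorem and the identity $(2j)!=2^jj!\,(2j-1)!!$ give
\begin{equation}\label{eq:thin}
\E\,e_j(\sqrt{1-a}\,z+\sqrt a\,\eps)=\sum_{d=0}^j\binom jd\frac{a^d(1-a)^{j-d}}{(2d-1)!!}\,e_{j-d}(z),
\end{equation}
where $(-1)!!=1$. Divide by $j$ and sum over $j_0<j\le j_1$. For $j_0<i\le j_1$, the coefficient of $e_i$ is at most
\[
\sum_{d\ge0}\frac1{i+d}\binom{i+d}da^d(1-a)^i=\frac1i\sum_{d\ge0}\binom{i+d-1}da^d(1-a)^i\le\frac1i.
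\]
These terms contribute at most $h(z)$. Let $f_i$ be the coefficient of $e_i$ for $i\le j_0$. Then
\[
\sum_{i=0}^{j_0}f_i\le a\sum_{d\ge1}\frac1{d\,(2d-1)!!}\sum_{i=(j_0+1-d)_+}^{j_0}\binom{i+d-1}{d-1}a^{d-1}(1-a)^i.
\]
Put $\pi=(1-a)^{j_0}$. For $d=1$ the inner sum is $\pi$. For $d\ge2$ it has at most $d$ terms. Each is the probability of $d-1\ge1$ successes and $i\le j_0$ failures in $i+d-1$ Bernoulli$(a)$ trials. This requires the first success to occur by trial $j_0+1$, so each term is at most $1-(1-a)^{j_0+1}\le2(1-\pi)$. Since $\sum_{d\ge2}1/(2d-1)!!<1/2$, we get $\sum_if_i\le a\{\pi+(1-\pi)\}=a$.
\end{proof}

\begin{lemma}\label{lem:moments}
For any boundary, let $\cA_t=\{|Z_s|<b_s\text{ for all }1\le s\le t\}$. Then $\E_\cM[e_j(Z_t);\cA_t]\le\P_\cM(\cA_t)$ for all $j,t\ge0$. Consequently,
\begin{align}
\E_\cM[h(Z_t);\cA_t]&\le\beta\,\P_\cM(\cA_t),\label{eq:level}\\
\E_\cM[h(Z_t);\cA_{t-1}]&\le\E_\cM[h(Z_{t-1});\cA_{t-1}]+a_t\P_\cM(\cA_{t-1}).\label{eq:drift}
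\end{align}
\end{lemma}
\begin{proof}
We use induction on $t$, starting from $Z_0=0$. The coefficients in \eqref{eq:thin} are nonnegative and sum to at most one. Hence $\E_\cM[e_j(Z_t);\cA_{t-1}]\le\P_\cM(\cA_{t-1})$. Conditioning further on $|Z_t|<b_t$ cannot increase the mean of a nondecreasing function of $|Z_t|$. This proves the first claim, and \eqref{eq:level} follows by summing over $j$. For \eqref{eq:drift}, apply Lemma~\ref{lem:step} to \eqref{eq:rec} and use the first claim at time $t-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Let $N=\lfloor\Delta m\rfloor$ and $\theta=1/(H-\beta)\le1$. Take $b_t=c$ on $[m,N]$ and $b_t=\infty$ elsewhere. Put $D_t=\E_\cM[H-h(Z_t);\cA_t]$. Since $h(z)\ge H$ for $|z|\ge c$,
\[
D_t\ge\E_\cM[H-h(Z_t);\cA_{t-1}]\qquad(m\le t\le N).
\]
At $t=m$ this gives $D_m\ge H-\beta$, by \eqref{eq:level} for the boundary that is infinite everywhere. For $t>m$, \eqref{eq:drift} gives $D_t\ge D_{t-1}-a_t\P_\cM(\cA_{t-1})$, and \eqref{eq:level} gives $\P_\cM(\cA_{t-1})\le\theta D_{t-1}$. Therefore
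\[
H\,\P_\cM(\cA_N)\ge D_N\ge(H-\beta)\prod_{t=m+1}^N(1-\theta a_t).
\]
All factors are nonnegative. Applying \eqref{eq:share} successively for $t=m+1,\dots,N$ yields
\[
\E\prod_{t=m+1}^N(1-\theta a_t)\ge\prod_{t=m+1}^N\Big(1-\frac\theta t\Big)\ge\prod_{t=m+1}^N\Big(1-\frac1t\Big)^\theta\ge\Delta^{-\theta}.
\]
This proves the first inequality in \eqref{eq:sandwich}. The second follows from Donsker's theorem for fair signs as $m\to\infty$.

For the third, let $\lambda$ be the principal Dirichlet eigenvalue of $-\cL$ on $(-c,c)$, with eigenfunction $f>0$. The operator is self-adjoint in $L^2((-c,c),\phi)$, so
\[
\Psi(c;\Delta,1/2)=\langle1,e^{(\log\Delta)\cL}1\rangle\le\Delta^{-\lambda}.
\]
Since $\cL e_j=j(e_{j-1}-e_j)$, the function $g=h_*(c)-h_*$ satisfies $-\cL g=1$ and vanishes at $\pm c$. Thus $\langle1,f\rangle=\lambda\langle g,f\rangle\le\lambda h_*(c)\langle1,f\rangle$, and $\lambda\ge1/h_*(c)$.
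\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
Take $j_0=\lfloor c^2/2-c^{3/2}\rfloor$ and $j_1=\lceil c^2/2+c^{3/2}\rceil$, so that $\beta\to0$. We have $e_j(c)/e_{j-1}(c)=c^2/(2j-1)$. Hence $\bar e=\max_je_j(c)$ is attained within distance one of $c^2/2$, we have $e_j(c)\le e^{-\delta c}\,\bar e$ outside $(j_0,j_1]$, and the terms decrease by a factor of at least two for $j>c^2+1$. It follows that $h_*(c)-H\le Cc^2e^{-\delta c}\,\bar e$, while $H\ge\bar e/c^2$. So $H\to\infty$, and $\rho=h_*(c)/(H-\beta)\ge1$ tends to one. By \eqref{eq:sandwich} and Bernoulli's inequality,
\[
1\le\frac{1-\Pi(c,\Delta)}{1-\Psi(c;\Delta,1/2)}\le\frac{\beta/H+1-\Delta^{-\rho/h_*(c)}}{1-\Delta^{-1/h_*(c)}}\le\frac{\beta/H}{1-\Delta_0^{-1/h_*(c)}}+\rho.
\]
The last fraction is asymptotic to $\beta/\log\Delta_0$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
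Let $M_t=u_t\E_\cM[h(Z_t);\cA_t]+\P_\cM(\cA_t^c)$, so that $M_0=0$. On $\cA_{t-1}\setminus\cA_t$ we have $u_th(Z_t)\ge1$. By \eqref{eq:drift} and \eqref{eq:level},
\[
M_t\le u_t\E_\cM[h(Z_t);\cA_{t-1}]+\P_\cM(\cA_{t-1}^c)\le M_{t-1}+u_ta_t+\beta(u_t-u_{t-1})_+.
\]
Sum over $t$, take expectations, and use $\E a_t\le1/t$.
\end{proof}

\subsection{Comparison on a Short Window}\label{app:local}
We use standard estimates for the normal tail. For $x\ge1$, $y\ge x$ and $v\ge0$,
\begin{equation}\label{eq:mills}
p(x)\asymp e^{-x^2/2}/x,\qquad p(y)\le e^{-(y^2-x^2)/2}p(x),\qquad p(x-v/x)\le e^{2v}p(x).
\end{equation}
The first lemma concerns a single time.

\begin{lemma}\label{lem:fixed}
Let $Z=\sum_iw_i\eps_i$ be a finite sum with $w_i\ge0$ and $\sum_iw_i^2=1$. Put $\kappa=\sum_iw_i^4$.
\begin{enumerate}
\item[(i)] For all $x\ge0$, $\P(|Z|\ge x)\le Cp(x)\exp(-\delta x^2\sqrt\kappa)$.
\item[(ii)] Fix $M$ and $y_0$, and let $\gamma=e^{-x^2/2}\prod_i\cosh(xw_i)\le1$. As $x\to\infty$, uniformly over $x^4\kappa\le M$ and $|y|\le y_0$,
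\[
\P\big(x(|Z|-x)\ge y\big)=(\gamma e^{-y}+o(1))\,p(x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $x\ge1$. Let $\P_x$ have density $e^{xZ}/\prod_i\cosh(xw_i)$, and put $Y=x(Z-x)$. The signs remain independent under $\P_x$, and
\begin{equation}\label{eq:tilt}
\P(Y\ge y)=\gamma e^{-x^2/2}\,\E_x[e^{-Y};Y\ge y].
\end{equation}

(i) Let $\ell=\sum_i\min\{(xw_i)^4,(xw_i)^2\}$. Since $\log\cosh u\le u^2/2-\delta\min(u^4,u^2)$, we have $\gamma\le e^{-\delta\ell}$. Suppose first that $\ell\le x^2/2$. Then the indices with $xw_i\le1$ carry at least half of $\sum_iw_i^2$. Under $\P_x$, the corresponding summands have total variance at least $1/6$, and their third absolute central moments sum to at most $8/x$. Apply the Berry--Esseen theorem to these summands, conditionally on the others. It shows that $Y$ lies in any given unit interval with $\P_x$-probability at most $C/x$. Hence $\E_x[e^{-Y};Y\ge0]\le C/x$.

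If instead $\ell>x^2/2$, this expectation is at most $1\le Ce^{\delta\ell/2}/x$. In both cases $\P(|Z|\ge x)\le Cp(x)e^{-\delta\ell/2}$. Finally, $x^4\kappa\le\ell+\ell^2$, so $\ell\ge x^2\sqrt\kappa-1$.

(ii) Under $\P_x$, the mean of $Z$ is $\sum_iw_i\tanh(xw_i)=x+O(x^3\kappa)=x+o(1)$, and its variance is $1-O(x^2\kappa)=1+o(1)$. The Berry--Esseen error is $O(\sum_iw_i^3)=O(\sqrt\kappa)=o(1/x)$. The function $v\mapsto e^{-v}1\{v\ge y\}$ has uniformly bounded variation for $|y|\le y_0$. Therefore $\E_x[e^{-Y};Y\ge y]=(e^{-y}+o(1))/(x\sqrt{2\pi})$. Now use \eqref{eq:tilt} and the symmetry of $Z$.
\end{proof}

The next lemma is the main step. It compares events that prescribe both a crossing and the absence of other crossings. For an event $F$ defined through $(Z_t)$, we write $F^W$ for the same event defined through $(Z_t^W)$.

\begin{lemma}\label{lem:local}
For all $A,\eta>0$ there is $c_0=c_0(A,\eta)$ with the following property. Let $c\ge c_0$ and $1\le n\le n'$ with $\log(n'/n)\le A/c^2$. Let $I,I'\subset\{n,\dots,n'\}$, and suppose $b_t\ge c$ on $I$. Then the event
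\[
F=\{\exists t\in I:|Z_t|\ge b_t\}\cap\{\forall t\in I':|Z_t|<b_t\}
\]
satisfies $\P(F)\le\P(F^W)+\eta\,p(c)$.
\end{lemma}
\begin{proof}
Let $\kappa_t=\sum_{i\le t}X_i^4/Q_t^2$, with $\kappa_t=1$ if $Q_t=0$. We will choose constants $K$, $M$ and $y_0$, in that order, depending only on $A$ and $\eta$. All $o(1)$ terms refer to $c\to\infty$ with these constants fixed, and are uniform in everything else.

\paragraph{Step 1: A bound for arbitrary magnitudes.}
Put $L=\sum_{n<t\le n'}\min(1,c^2a_t)$. By \eqref{eq:share}, $\E a_t\le1/t$ and $\E a_sa_t\le1/(st)$ for $s\ne t$. Thus
\begin{equation}\label{eq:L}
\E\sum_{n<t\le n'}c^2a_t\le A,\qquad\E L^2\le A+A^2.
\end{equation}
Given the magnitudes, split $\{n,\dots,n'\}$ into consecutive groups. A group that starts at $s$ contains all $t\in[s,n']$ with $Q_s\ge(1-c^{-2})Q_t$. If the next group starts at $s'$, then $\prod_{s<t\le s'}(1-a_t)<1-c^{-2}$, and so $\sum_{s<t\le s'}\min(1,c^2a_t)\ge1$. There are therefore at most $1+L$ groups.

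In a group that ends at $r$, the event $|Z_t|\ge c$ implies $Q_r>0$ and $|S_t|\ge\sqrt{(c^2-1)Q_r}$. By L\'evy's inequality, this happens for some $t$ in the group with conditional probability at most $2\P_\cM(|Z_r|\ge\sqrt{c^2-1})$. Lemma~\ref{lem:fixed}(i) and \eqref{eq:mills} now give
\begin{equation}\label{eq:crude}
\P_\cM(F)\le C(1+L)\,p(c)\exp\Big(-\delta c^2\min_{n\le t\le n'}\sqrt{\kappa_t}\Big).
\end{equation}

\paragraph{Step 2: Discarding uneven magnitudes.}
Let $\cG=\{\sum_{n<t\le n'}c^2a_t\le K\}$. By \eqref{eq:L}, \eqref{eq:crude} and the Cauchy--Schwarz inequality,
\[
\P(F\cap\cG^c)\le C(1+A)\sqrt{A/K}\,p(c).
\]
Choose $K$ so that this is at most $\eta p(c)/4$. On $\cG$ we have $L\le K$ and $Q_n\ge(1-K/c^2)Q_{n'}$. For $c^2\ge2K$, it follows that
\[
\kappa_n\le4\kappa_{n'},\qquad\kappa_t\ge\kappa_{n'}-K^2/c^4\quad(n\le t\le n').
\]
Let $\cH=\{c^4\kappa_{n'}\le M\}$. By \eqref{eq:crude}, we can choose $M$ so that $\P(F\cap\cG\cap\cH^c)\le\eta p(c)/4$.

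\paragraph{Step 3: Matching the two clocks.}
For $c^4>M$, the event $\cH$ implies $Q_{n'}>0$. On this event, define for $n\le t\le n'$
\[
V_t=c^2(Q_t-Q_n)/Q_{n'},\qquad v_t=c^2(t-n)/n'\in[0,A].
\]
The event $\cH$ depends only on the unordered collection of the first $n'$ magnitudes. Given that collection, $V_t$ is a sum of $t-n$ draws without replacement from the numbers $c^2X_i^2/Q_{n'}$. Its mean is $v_t$, and on $\cH$ its variance is at most $c^4\kappa_{n'}(t-n)/n'\le AM/c^2$. Also $\kappa_{n'}\ge1/n'$, so on $\cH$ the increments of $v_t$ are at most $M/c^2$.

Both sequences are nondecreasing. Chebyshev's inequality on a finite grid, followed by refinement of the grid, gives a deterministic $\omega_c\to0$ such that
\[
\P\big(\cH\cap\{\max_t|V_t-v_t|>\omega_c\}\big)=o(1).
\]
By \eqref{eq:crude}, the part of this event inside $\cG$ contributes $o(p(c))$ to $\P(F)$. It remains to show that
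\begin{equation}\label{eq:goal}
\P_\cM(F)\le\P(F^W)+(\eta/4+o(1))\,p(c)
\end{equation}
for magnitudes in $\cG\cap\cH$ with $\max_t|V_t-v_t|\le\omega_c$. Fix such magnitudes.

\paragraph{Step 4: Restricting the starting height.}
Define
\[
Y=c(|Z_n|-c),\qquad B_t=c\,\operatorname{sign}(S_n)(S_t-S_n)/\sqrt{Q_n},
\]
with $\operatorname{sign}(0)=1$. The process $(B_t)$ is a weighted sum of fair signs, independent of $Y$. Its variance is $V_tQ_{n'}/Q_n\le2K$, and
\begin{equation}\label{eq:exact}
c|Z_t|=|c^2+Y+B_t|\sqrt{Q_n/Q_t}.
\end{equation}
In particular, $F$ implies $\max_t|B_t|\ge-Y$. For an integer $y_0\ge1$, split the event $Y<-y_0$ into the ranges $-i\le Y<-i+1$. Lemma~\ref{lem:fixed}(i), \eqref{eq:mills} and the maximal form of Hoeffding's inequality give
\[
\P_\cM(F,\,|Y|>y_0)\le Cp(c)\Big\{e^{-y_0}+\sum_{i>y_0}e^{2i-(i-1)^2/(4K)}\Big\}.
\]
Choose $y_0$ so that this is at most $\eta p(c)/4$.

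\paragraph{Step 5: Comparing the excursions.}
By Step 3, the steps of $(B_t)$ are $o(1)$ and its variance is $v_t+o(1)$, uniformly in $t$. By the invariance principle for triangular arrays, it can be coupled with a Wiener process $\widetilde W$ so that $\max_t|B_t-\widetilde W(v_t)|\to0$ in probability. We take the coupled pair to be independent of $Y$. Since $\sqrt{Q_n/Q_t}=1-(v_t+o(1))/(2c^2)$, equation \eqref{eq:exact} shows that, on $\{|Y|\le y_0\}$,
\[
\max_t\big|c(|Z_t|-c)-\{Y+\widetilde W(v_t)-v_t/2\}\big|\le\Theta.
\]
Here $\Theta\in[0,\infty]$ depends only on the coupled pair and tends to zero in probability. Let
\[
\xi=\min_{t\in I}\{c(b_t-c)+v_t/2-\widetilde W(v_t)\},
\]
and define $\xi'$ in the same way from $I'$, with $\min\emptyset=\infty$. On $\{|Y|\le y_0,\,\Theta<\infty\}$,
\[
\{\xi+\Theta\le Y<\xi'-\Theta\}\subset F\subset\{\xi-\Theta\le Y<\xi'+\Theta\}.
\]
As $c^4\kappa_n\le4M$, Lemma~\ref{lem:fixed}(ii) gives the probability that $Y$ lies in an interval, uniformly over subintervals of $[-y_0,y_0]$. Conditioning on the coupled pair, we obtain
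\[
\P_\cM(F,\,|Y|\le y_0)=(\gamma\Lambda+o(1))\,p(c),\qquad
\Lambda=\E\int_{-y_0}^{y_0}1\{\xi\le y<\xi'\}\,e^{-y}\,dy,
\]
with $\gamma\le1$. The number $\Lambda$ does not depend on the magnitudes.

The same calculation applies to $S_t=W(t)$ with $Q_t$ replaced by $t$. In that case $V_t=v_t$, the process $(B_t)$ is already Gaussian, and the conclusion of Lemma~\ref{lem:fixed}(ii) holds with $\gamma=1$. Hence $\P(F^W)\ge(\Lambda+o(1))p(c)$. Together with Step 4, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:global}
Consider a boundary with finitely many looks and $b_t\ge2$ for all $t$. We divide the looks into cells as follows. At stage $k$, choose a remaining look $t_k$ with the smallest critical value, and put
\[
c_k=b_{t_k},\qquad s_k=\log t_k,\qquad p_k=p(c_k),\qquad J_k=[s_k-c_k^{-2},\,s_k+c_k^{-2}].
\]
Let $I_k$ consist of the remaining looks with $\log t\in J_k$, and remove them. Then $c_1\le c_2\le\cdots$, we have $b_t\ge c_k$ on $I_k$, and $|s_l-s_k|>c_k^{-2}$ for $l>k$. Define
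\[
E_k=\{\exists t\in I_k:|Z_t|\ge b_t\},\qquad d_{kl}=c_l^2-c_k^2+c_l^2|s_l-s_k|\quad(k<l).
\]
If $d_{kl}\le A$, then $c_l^2\le c_k^2+A$ and $|s_l-s_k|\le A/c_k^2$. For fixed $k$, the points $s_l$ with this property are more than $1/(c_k^2+A)$ apart. Hence
\begin{equation}\label{eq:count}
\#\{l>k:d_{kl}\le A\}\le1+2A(1+A).
\end{equation}

\begin{lemma}\label{lem:pairs}
We have $p_k\le\P(E_k^W)\le Cp_k$. For $k<l$,
\[
\P(E_k^W\cap E_l^W)\le Cp_k\big(e^{-\delta\sqrt{d_{kl}}}+p_l\big).
\]
\end{lemma}
\begin{proof}
The lower bound comes from the look at $t_k$. Put $x=c_k-1/c_k$. If $|U|\ge c_k$ somewhere in $J_k$, apply the strong Markov property at the first such time. With probability at least $1/2$, the value of $|U|$ at the right end of $J_k$ is at least $c_ke^{-1/c_k^2}\ge x$. Thus $\P(E_k^W)\le2p(x)\le Cp_k$.

If $J_k$ and $J_l$ meet, then $d_{kl}\le2+3(c_l^2-c_k^2)$. The second claim then follows from $\P(E_l^W)\le Cp_l$ and \eqref{eq:mills}.

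Suppose they are disjoint, and put $y=c_l-1/c_l$ and $u=|s_l-s_k|$. Apply the stopping argument forward in time on the later interval, and then backward in time on the earlier one. This gives
\[
\P(E_k^W\cap E_l^W)\le4\,\P(|G_1|\ge x,\ |G_2|\ge y),
\]
where $(G_1,G_2)$ is a standard bivariate normal vector with correlation $0\le r\le e^{-u/2}$.

If $u>4\log c_l$, then $r\le c_l^{-2}$. The joint density is at most $C\exp\{-(g_1^2+g_2^2)/(2+2r)\}$, so the last probability is at most $Cp(x/\sqrt{1+r})\,p(y/\sqrt{1+r})\le Cp_kp_l$.

If $u\le4\log c_l$, use $|G_1|+|G_2|=\max|G_1\pm G_2|$. The probability is at most $2p(z)$, where $z\ge x$ and
\[
z^2=\frac{(x+y)^2}{2+2r}\ge\frac{3x^2+y^2}4+\delta y^2\min(u,1)\ge c_k^2-2+\delta\big\{c_l^2-c_k^2+c_l^2\min(u,1)\big\}.
\]
For $u\le1$ the expression in braces equals $d_{kl}$. For $u>1$ it is at least $c_l^2\ge\sqrt{d_{kl}}$, because $1+4\log c_l\le c_l^2$. In both cases \eqref{eq:mills} gives $p(z)\le Cp_ke^{-\delta\sqrt{d_{kl}}}$.
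\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first prove the upper bounds and then give the examples.

\paragraph{Step 1: The total weight of the cells.}
Let $\alpha(b)\le\alpha$, with $\alpha$ small. By monotone convergence we may assume that there are finitely many looks. Since $p(b_t)\le\alpha$ for every $t$, the smallest critical value $c_1$ tends to infinity as $\alpha\to0$, uniformly in $b$.

Put $\Sigma=\sum_kp_k$, and let $\nu$ be the number of events $E_k^W$ that occur. Lemma~\ref{lem:pairs} and \eqref{eq:count} give $\E\nu\ge\Sigma$ and $\E\nu^2\le C(\Sigma+\Sigma^2)$. By the Cauchy--Schwarz inequality, $\alpha(b)=\P(\nu>0)\ge\Sigma/\{C(1+\Sigma)\}$. For small $\alpha$, this implies
\begin{equation}\label{eq:Sigma}
\Sigma\le C\alpha(b).
\end{equation}

\paragraph{Step 2: Adding the local comparisons.}
Fix $\eta>0$. By Lemma~\ref{lem:pairs} and \eqref{eq:count}, there is $A=A(\eta)$ such that
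\[
\sum_{k<l:\ d_{kl}>A}\P(E_k^W\cap E_l^W)\le\eta\Sigma+C\Sigma^2.
\]
Define $F_k=E_k\setminus\bigcup_{l>k:\,d_{kl}\le A}E_l$. If a crossing occurs, then $F_k$ holds for the largest $k$ for which $E_k$ holds. On the Gaussian side, the events $E_k^W\setminus\bigcup_{l>k}E_l^W$ partition the crossing event. Therefore
\[
\P(\exists t:|Z_t|\ge b_t)\le\sum_k\P(F_k),\qquad\sum_k\P(F_k^W)\le\alpha(b)+\eta\Sigma+C\Sigma^2.
\]
Every look involved in $F_k$ satisfies $|\log t-s_k|\le(A+1)/c_k^2$. Once $\alpha$ is small enough that $c_1\ge c_0(2A+2,\eta)$, Lemma~\ref{lem:local} gives $\P(F_k)\le\P(F_k^W)+\eta p_k$ for every $k$. With \eqref{eq:Sigma}, we obtain
\[
\P(\exists t:|Z_t|\ge b_t)\le(1+C\eta+C\alpha)\,\alpha(b).
\]
Hence $\limsup_{\alpha\to0}\Gamma(\alpha)\le1$. Choose $\alpha_0>0$ with $\Gamma(\alpha_0)\le2$. Then $\Gamma(1)\le\max(2,1/\alpha_0)<\infty$.

\paragraph{Step 3: The lower bounds.}
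Let the data be fair signs, and take one look, at time $n$, with critical value $c$. For $n=2$ and $c=\sqrt2$, the ratio is $1/(2p(\sqrt2))>3.17$. This is the extremal example of \cite{BD}.

Next let $c$ be a large multiple of $6$ and let $n=c^6/36$. Both $n$ and $c\sqrt n$ are even, so $c$ lies on the lattice that supports $Z_n$. This lattice has spacing $\tau=2/\sqrt n=12/c^3$. For lattice points $x\in[c,c+1]$, Stirling's formula gives
\[
\P(Z_n=x)=\tau\phi(x)\exp\Big\{-\frac{x^4}{12n}+O\Big(\frac{x^2}n+\frac{x^6}{n^2}\Big)\Big\}=\tau\phi(x)\Big(1-\frac3{c^2}+O(c^{-3})\Big).
\]
Since $\phi$ is convex on $[c,\infty)$, the trapezoidal rule overestimates its integral. Thus
\[
\tau\sum_{i\ge0}\phi(c+i\tau)\ge\int_c^\infty\phi+\frac{\tau\phi(c)}2\ge\Big(1+\frac6{c^2}\Big)\int_c^\infty\phi.
\]
The terms with $c+i\tau>c+1$ contribute only a fraction $O(e^{-c})$ of this sum. It follows that
\[
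\P(|Z_n|\ge c)\ge\big(1+3/c^2+O(c^{-3})\big)\,p(c).
\]
Given $\alpha$, take the smallest multiple $c$ of $6$ with $p(c)\le\alpha$. Then $c^2\sim2\log(1/\alpha)$, which proves (ii). Together with Step 2, it also gives the limit in (i).
\end{proof}

\end{document}
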